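\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hacc}{\mathcal{H}_{\mathrm{acc}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How Many Target Samples Does It Take\\ to Match an Invariant Predictor?}
\author{Claude}
\date{Autonomous unpublished manuscript}

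\begin{document}
\maketitle

\begin{abstract}
Partial causal knowledge singles out feature subsets that may be invariant between two domains, and hence a dictionary of source-trained predictors. Kostin et al.\ (2026) showed that, under large risk margins, a labeled target sample allows one to match the best of these predictors without negative transfer. Their theorem needs margins that dominate the excess risk of the best candidate, order $d\log d$ target samples in dimension $d$, and bounded data. They asked whether its logarithmic dependence on the number of candidates is necessary.

We remove these three restrictions and answer the question. The main tool is a tail bound with no additive remainder. For a randomized average of two candidates, the probability of exceeding any risk level is at most twice the mass that the population Gibbs distribution puts above that level. We prove a lower bound of the same form for every collection, prior and level. In particular, suppose that $K$ of $M$ candidates are separated from the rest by a margin $\Delta$. At unit residual scale, order $\Delta^{-1}\log\frac{M-K}{K\alpha}$ target samples then suffice to reach their risk level with probability $1-\alpha$, and this order cannot be improved.
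\end{abstract}

\section{Introduction}

A predictor that uses only causally invariant features can be trained on a source distribution $P$ and deployed on a target distribution $Q$ \cite{peters,rojas}. Usually the causal graph and the shift are known only in part. One is then left with a collection $\cI$ of $M$ plausible feature subsets, each giving a source-trained model $h_{I,P}$, and with $n_Q$ labeled target points to decide how to use them.

Kostin, Jalaldoust, Bareinboim, Kpotufe and Yang \cite{kostin} analyzed this problem for linear regression in $\R^d$. Let $\eps_I$ be the target excess risk of $h_{I,P}$, let $\eps^\star=\min_I\eps_I$, and call $\Delta_I=\eps_I-\eps^\star$ the \emph{margins}. Their Theorem~3.1 assumes bounded data, well-conditioned covariances and $n_Q\gtrsim d\log(d/\alpha)$. With probability $1-\alpha$, it bounds the excess risk of their procedure by
\begin{equation}\label{eq:old}
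\min\Bigl\{C\,\frac{d+\log(1/\alpha)}{n_Q},\ \eps^\star+\Delta_{\max}+3r_P\Bigr\},
\end{equation}
where
\[
\Delta_{\max}=\max\Bigl\{\Delta_I:\ \Delta_I\lesssim \eps^\star+\frac{\log(|\Hacc|/\alpha)}{n_Q}+r_P\Bigr\}.
\]
Here $\Hacc$ is the set of candidates that survive a screening against target least squares. The term $r_P$ accounts for the $n_P$ source samples, and is of order $\sqrt{\max_I\eps_I\cdot d/n_P}+d/n_P$ at fixed confidence and covariate shift. They show tightness when $|\Hacc|=O(1)$ and $\eps^\star$ is at most of the order of the margin. They leave open whether the factor $\log|\Hacc|$ is needed, in particular when a group of good models is well separated from the others.

We show that the problem is governed by the whole profile of candidate risks, through the \emph{Gibbs tail}
\begin{equation}\label{eq:gibbs}
G_\beta(\tau)=\frac{\sum_{I:\,\eps_I>\tau}\pi_I\,e^{-\beta\eps_I}}{\sum_{I}\pi_I\,e^{-\beta\eps_I}},
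\end{equation}
where $\pi$ is a prior on $\cI$ and $\beta\asymp n_Q$. For abundant source data our results are as follows.

$\bullet$ For every $n_Q\ge2$, one procedure attains the target-only rate and, for every $\tau$, has excess risk at most $\tau$, except with probability $\alpha+2G_\beta(\tau)$ (Theorem~\ref{thm:main}). There is no condition relating $\eps^\star$ to the margins, and sub-Gaussian data are allowed. For finite $n_P$, the source error depends on $\tau$ instead of on the worst candidate.

$\bullet$ The Gibbs tail cannot be improved, beyond constants, for \emph{any} collection. On average over which candidate is correct, every learner exceeds the level $\tau/8$ with probability at least $G_{\beta'}(\tau)/72$, where $\beta'\asymp n_Q$ (Theorem~\ref{thm:lower}).

$\bullet$ These two bounds answer the question of \cite{kostin}. With $K$ good candidates among $M$, the correct complexity is $\log\frac{M-K}{K\alpha}$. The logarithm of the number of candidates is necessary when $K=1$, and it disappears when a constant fraction of the candidates is good.

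\subsection{Related work}

\textbf{Causality-based domain generalization.} Invariant feature sets were developed to predict without target data \cite{peters,rojas}, and structural causal models have also been used with unlabeled target data \cite{chen}. We refer to \cite{kostin} for ways to turn partial causal knowledge into a collection $\cI$. Our results apply to any such collection.

\textbf{Domain adaptation.} Hanneke and Kpotufe \cite{hk} avoid negative transfer by checking source models against a target confidence set, and \cite{kostin} use this check to screen candidates. Our guard is the same idea, applied once after aggregation.

\textbf{Model selection aggregation.} The optimal worst-case remainder for $M$ predictors and $n$ samples is $\log(M)/n$ \cite{tsybakov}. It is attained with high probability by the star estimator \cite{audibert}, by $Q$-aggregation \cite{lr}, and by midpoint procedures \cite{mendelson,krv}. Mendelson \cite{mendelson} already treats unbounded data.

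Two refinements are closest to our work. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Theorem~3]{mvz}, building on Catoni's localization \cite{catoni}, bound the risk of $Q$-aggregation by the \emph{mean} risk under the Gibbs distribution plus a remainder of order $\log(1/\alpha)/n$. H{\o}gsgaard, Rebeschini and Wegel \cite{hrw} show that, for bounded responses, $Q$-aggregation is no worse than the best predictor with probability $1-Ce^{-cn}$, for problem-dependent $C$ and $c$. Thus exact matching by a deviation-optimal aggregate is due to them. Our Theorem~\ref{thm:agg} compares the whole \emph{distribution} of the risk with the Gibbs distribution, and implies guarantees of both types for finite dictionaries.

Our aggregate takes its two-stage form from the star estimator, its equal weights from midpoint procedures, and its partial reward for disagreement from $Q$-aggregation. We couple it to a Gibbs sample through shared exponential variables, a device used in information theory in the Poisson matching lemma of Li and Anantharam \cite{la}.

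\section{Setting}

\subsection{Supervised domain adaptation setting}

We observe independent i.i.d.\ samples of sizes $n_P$ and $n_Q$ from distributions $P$ and $Q$ on $\R^d\times\R$ with finite second moments. Linear predictors are identified with their coefficient vectors. The hypothesis class $\cH\subset\R^d$ is compact and convex and contains $0$; in \cite{kostin} it is a Euclidean ball. For a distribution $D$ write
\[
R_D(h)=\E_D(Y-h(X))^2,\qquad \|h\|_D^2=\E_D\,h(X)^2 .
\]
Let $h_Q$ minimize $R_Q$ over $\cH$. The target excess risk is $\cE_Q(h)=R_Q(h)-R_Q(h_Q)$. Ties in minimizations are broken by any measurable rule.

\subsection{Collections of feature sets}

Let $\cI\subseteq2^{[d]}$ have $M\ge1$ elements, and put $s=\max_{I\in\cI}|I|$. Let $\cH_I$ consist of the elements of $\cH$ supported on $I$. The population and empirical source risk minimizers over $\cH_I$ are $h_{I,P}$ and $\hat h_{I,P}$. By $n_P=\infty$ we mean that $\hat h_{I,P}=h_{I,P}$. As above,
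\[
\eps_I=\cE_Q(h_{I,P}),\qquad \eps^\star=\min_I\eps_I,\qquad \Delta_I=\eps_I-\eps^\star .
\]
The prior $\pi$ may express how plausible each set is, and is uniform by default. The procedure ignores sets of prior weight zero.

\section{Main results}

\subsection{Adaptive procedure}

\textbf{Input.} The procedure receives the two samples, $\cI$, $\pi$, a level $\alpha\in(0,1)$, and the scale $b$ of Assumption~\ref{as:target} below. Set
\begin{equation}\label{eq:par}
n=\lfloor n_Q/2\rfloor,\qquad \beta=\frac{n}{7000\,b^2},\qquad v=2^{11}\,b^2\,\frac{d+\log(4/\alpha)}{n}.
\end{equation}
Take disjoint target folds $\cD_1,\cD_2$ of size $n$, with empirical risks $\hat R_1,\hat R_2$. Let $\|\cdot\|_{\cD_1}$ be the empirical $L^2$ norm on $\cD_1$.

\textbf{Step 1. Perturb and pair.} Draw independent standard exponential variables $E_I$, and set $p_I=\frac1{2\beta}\log(E_I/\pi_I)$. Choose
\begin{align*}
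I_1&\in\argmin_I\ \bigl\{\hat R_1(\hat h_{I,P})+p_I\bigr\},\\
I_2&\in\argmin_I\ \bigl\{\hat R_1(\hat h_{I,P})+p_I-\tfrac18\|\hat h_{I,P}-\hat h_{I_1,P}\|_{\cD_1}^2\bigr\},
\end{align*}
and let $\bar h=(\hat h_{I_1,P}+\hat h_{I_2,P})/2$. The two sets may coincide. This step takes two passes over the dictionary.

\textbf{Step 2. Compare with the target model.} Let $\hat h_Q$ minimize $\hat R_2$ over $\cH$. Return $\tilde h=\bar h$ if $\hat R_2(\bar h)-\hat R_2(\hat h_Q)\le2v$, and $\tilde h=\hat h_Q$ otherwise.

All probabilities below include the randomness of the $E_I$.

\subsection{Supervised adaptation guarantees}

\subsubsection{Distributional assumptions}\label{sec:assumptions}

We say that $D$ has \emph{residual scale} $b$ if, for all $f,g,h\in\cH$,
\begin{equation}\label{eq:scale}
\E_D\Bigl[(f(X)-g(X))^2\,e^{(Y-h(X))^2/b^2}\Bigr]\le e\,\|f-g\|_D^2 .
\end{equation}

\begin{assumption}[Target]\label{as:target}
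$Q$ has residual scale $b$.
\end{assumption}

Each of the following conditions implies \eqref{eq:scale}.

(i) \emph{Conditional tails:} $\E[e^{(Y-h(X))^2/b^2}\mid X]\le e$ for all $h\in\cH$. This covers bounded predictors with Gaussian noise. It also covers the setting of \cite{kostin}, where $\|X\|_2\le B_X$, $|Y|\le\sigma_Y$ and $\|h\|_2\le B$, with $b=\sigma_Y+BB_X$.

(ii) \emph{Sub-Gaussian design:} $\E e^{(Y-h(X))^2/\sigma^2}\le2$ and $\E(f-g)^4\le\kappa^4\|f-g\|_D^4$ on $\cH$, with $\kappa\ge1$. Then $b^2=2\sigma^2(1+2\log\kappa)$ is valid. Indeed, under the law with density $(f-g)^2/\|f-g\|_D^2$, Cauchy--Schwarz bounds the mean of $e^{(Y-h)^2/(2\sigma^2)}$ by $\sqrt2\kappa^2\le e^{1+2\log\kappa}$. Jensen's inequality then gives \eqref{eq:scale}.

Case (ii) matters when $n_Q\ll d$. For isotropic features $B_X^2\ge d$, whereas $\sigma$ and $\kappa$ can be independent of $d$.

\begin{assumption}[Source; needed only if $n_P<\infty$]\label{as:source}
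$P$ has residual scale $b_P$, we have $\|h\|_Q^2\le\lambda\|h\|_P^2$ for all $h\in\R^d$, and $\cE_Q(h)=\|h-h_Q\|_Q^2$ on $\cH$.
\end{assumption}

The last identity holds whenever $h_Q$ is also an unconstrained least squares solution. The proof of \eqref{eq:old} in \cite{kostin} uses it as well. The source error is
\[
\rho=2^{11}\,\lambda\, b_P^2\,\frac{s+\log(4M/\alpha)}{n_P},
\]
with $\rho=0$ if $n_P=\infty$. For $x\ge0$ put $x^{\uparrow}=(\sqrt x+\sqrt\rho)^2$ and $x^{\downarrow}=\max\{\sqrt x-\sqrt\rho,0\}^2$.

\subsubsection{Upper bound}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:target} and~\ref{as:source}, for every $n_Q\ge2$ and every $\tau\ge0$,
\[
\PP\Bigl(\cE_Q(\tilde h)>\min\{5v,\ \tau^{\uparrow}\}\Bigr)\ \le\ \alpha+2\,\frac{\sum_{I:\,\eps_I>\tau}\pi_I\,e^{-\beta\eps_I^{\downarrow}}}{\sum_I\pi_I\,e^{-\beta\eps_I^{\uparrow}}}.
\]
In particular, if $n_P=\infty$, then $\cE_Q(\tilde h)\le\min\{5v,\tau\}$ with probability at least $1-\alpha-2G_\beta(\tau)$.
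\end{theorem}

The term $5v$ is the target-only rate, so there is no negative transfer. The procedure does not know $\tau$, which may therefore be chosen to suit the instance. The core of the theorem is the following statement about Step~1.

\begin{theorem}[Gibbs domination]\label{thm:agg}
Suppose Assumption~\ref{as:target} holds. Run Step~1 on any fixed dictionary $(f_I)_{I\in\cI}$ in $\cH$, and define $G_\beta$ by \eqref{eq:gibbs} with $\eps_I=\cE_Q(f_I)$. Then, for every $\tau$,
\[
\PP\bigl(\cE_Q(\bar h)>\tau\bigr)\le1-(1-G_\beta(\tau))^2\le2\,G_\beta(\tau).
\]
\end{theorem}

In words, the risk of $\bar h$ is stochastically no larger than that of the worse of two independent draws from the Gibbs distribution, which is defined by the unknown population risks. The proof does not use linearity. It applies to any dictionary whose elements satisfy \eqref{eq:scale}. Both theorems and the corollaries below are proved in Appendix~\ref{app}.

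\subsubsection{Corollaries}

We first put the result in the form of \eqref{eq:old}. Define the effective number of candidates and the largest unresolved margin by
\[
N=\frac{\sum_I\pi_Ie^{-\beta\Delta_I/4}}{\sum_I\pi_Ie^{-2\beta\Delta_I}},\qquad
\Delta^\circ=\max\Bigl\{\Delta_I:\ \Delta_I\le\frac4\beta\log\frac{2N}{\alpha}+16\bigl(\sqrt{\eps^\star\rho}+\rho\bigr)\Bigr\}.
\]

\begin{corollary}[Margin form]\label{cor:margin}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-2\alpha$,
\[
\cE_Q(\tilde h)\le\min\Bigl\{5v,\ \ \eps^\star+\Delta^\circ+2\sqrt{(\eps^\star+\Delta^\circ)\rho}+\rho\Bigr\}.
\]
\end{corollary}

\begin{corollary}[Two groups of models]\label{cor:groups}
Suppose Assumption~\ref{as:target} holds, $n_P=\infty$ and $\pi$ is uniform. Let $K$ candidates have $\eps_I\le\tau$ and the other $M-K$ have $\eps_I\ge\tau+\Delta$, where $1\le K<M$ and $\Delta>0$. If $n\ge1$ and
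\[
n\ge\frac{7000\,b^2}{\Delta}\,\log\frac{2(M-K)}{K\alpha},
\]
then $\cE_Q(\tilde h)\le\min\{5v,\tau\}$ with probability at least $1-2\alpha$.
\end{corollary}

The corresponding result in \cite{kostin} has $\log|\Hacc|$ in place of $\log\frac{M-K}K$. It also requires $\tau\le c\Delta$ for a constant $c<1$, and $n_Q\gtrsim d\log(d/\alpha)$.

\subsubsection{Comparison with earlier guarantees}

The constants in \eqref{eq:old} and in Corollary~\ref{cor:margin} depend differently on the scale parameters, so we compare rates. Besides needing no minimum sample size and no boundedness, Corollary~\ref{cor:margin} improves each of the three terms that determine $\Delta_{\max}$.

\emph{The best risk.} For $n_P=\infty$, the threshold defining $\Delta^\circ$ does not contain $\eps^\star$. Take two candidates for which $\eps^\star$ and the margin are both small multiples of $d/n_Q$. Then $\Delta_{\max}$ is of order $d/n_Q$, while $\Delta^\circ=0$ once $d\gtrsim\log(2/\alpha)$.

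\emph{The number of candidates.} Let $\pi$ be uniform and let $K^\star$ candidates be optimal. Since $M\le2^d$,
\[
N\le\frac{1+|\{I:\Delta_I\le4d/\beta\}|}{K^\star}.
\]
Candidates can help only when $\eps^\star+\rho\lesssim d/n_Q$. In that case the models counted here have excess risk $O(d/n_Q)$, and the screening of \cite{kostin} retains them if its constant is large enough. So $N$ is at most of order $|\Hacc|/K^\star$.

\emph{The source error.} The factor $\max_I\eps_I$ in $r_P$ becomes $\eps^\star+\Delta^\circ$, and $d$ becomes $s+\log M$. For example, if $\eps^\star=0$ and the positive margins are of constant order, the source error improves from order $n_P^{-1/2}$ to order $n_P^{-1}$.

Theorem~\ref{thm:agg} also recovers the known aggregation guarantees, up to constants. Let $\mu$ be the mean of $\eps_I$ under the weights proportional to $\pi_Ie^{-\beta\eps_I/2}$. Jensen's inequality gives $G_\beta(\tau)\le e^{-\beta(\tau-\mu)/2}$. Hence $\cE_Q(\bar h)\le\mu+\frac2\beta\log\frac2\alpha$ with probability $1-\alpha$, which is the local bound of \cite{mvz} for a finite dictionary. Taking $\tau=\eps^\star$ and uniform $\pi$ gives exact matching with exponentially small failure probability, as in \cite{hrw}. Neither of these two consequences yields Corollary~\ref{cor:groups}: the first always has a positive remainder, and the second concerns only the lowest level.

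\subsection{Lower bounds}

Fix \emph{any} source $P$, collection $\cI$ and target marginal $Q_X$, and let $\sigma>0$. For $I\in\cI$, let $Q_I$ be the target with marginal $Q_X$ and regression function $h_{I,P}$, under one of two noise models:
\begin{itemize}
\item[(G)] the noise is $\mathcal N(0,\sigma^2)$ and independent of $X$;
\item[(B)] $Y\in\{-2\sigma,2\sigma\}$; here we assume $|h_{I,P}(X)|\le\sigma$ for all $I$.
\end{itemize}
Write $\PP_I$ for probability and $G^I_\beta$ for the Gibbs tail when the target is $Q_I$. A learner may be randomized, may output any predictor, and knows everything except $I$.

\begin{theorem}[Lower bound for every collection]\label{thm:lower}
\emph{(a)} For every learner $\hat h$, prior $\pi$ and $\tau\ge0$,
\[
\sum_I\pi_I\,\PP_I\bigl(\cE_{Q_I}(\hat h)>\tau/8\bigr)\ \ge\ \frac1{72}\sum_I\pi_I\,G^I_{4n_Q/\sigma^2}(\tau).
\]
\emph{(b)} In model \emph{(G)}, append a feature block $X'$ that no candidate uses, independent of $X$ and the noise and uniform on the standard basis of $\R^{d'}$. Add $\sqrt\eps\,\langle\omega,X'\rangle$ to the label, where $\omega$ is unknown and uniform on $\{\pm1\}^{d'}$. Use the class $\cH\times[-\sqrt\eps,\sqrt\eps]^{d'}$. Then $\eps^\star=\eps$ and the margins are unchanged. On average over $I\sim\pi$ and $\omega$, every learner has excess risk above $\eps(1-n_Q/d')+\tau/8$ with probability at least half the right side of \emph{(a)}.
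\end{theorem}

Some averaging over targets is unavoidable, since a learner can guess one of them. Part (b) shows that in high dimension the Gibbs tail remains a lower bound when $\eps^\star$ is much larger than the margins. Together with Theorem~\ref{thm:agg}, part (a) determines the best possible confidence on the family $(Q_I)$ for each collection.

\begin{corollary}[Minimax confidence]\label{cor:minimax}
Consider model \emph{(B)} with $|h(X)|\le\sigma$ on $\cH$, and let $\Gamma_\beta(\tau)=\min_\pi\max_IG^I_\beta(\tau)$. For every $\tau\ge0$,
\[
\frac1{72}\,\Gamma_{4n_Q/\sigma^2}(8\tau)\ \le\ \inf_{\hat h}\max_I\ \PP_I\bigl(\cE_{Q_I}(\hat h)>\tau\bigr)\ \le\ 2\,\Gamma_{n_Q/(63000\sigma^2)}(\tau).
\]
\end{corollary}

\begin{corollary}[Necessity of $\log\frac{M-K}{K}$]\label{cor:necessary}
Let $M=mK$ for integers $m\ge2$ and $K\ge1$, let $0<\Delta\le\sigma^2$, and let $\alpha\le1/144$. There are a source, a collection of $M$ feature sets, and a family of bounded isotropic targets of residual scale $O(\sigma)$ with the following properties. Under each target, $K$ candidates have excess risk $0$ and the others have excess risk $\Delta$. Any learner whose excess risk is at most $\Delta/16$ with probability $1-\alpha$ under each target needs
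\[
n_Q\ge\frac{\sigma^2}{4\Delta}\,\log\frac{M-K}{144\,K\alpha}.
\]
\end{corollary}

This matches Corollary~\ref{cor:groups} up to constants. The proofs are in Appendix~\ref{app:lower}.

\section{Benefits of causal invariance under sparse shifts}

When few mechanisms shift, a large collection can contain a large fraction of invariant sets. The required number of target samples can then be independent of the dimension.

Consider a label with $d=2m$ children. With independent uniform signs $U_0,\dots,U_d$, let
\[
Y=U_0,\qquad X_j=Y+U_j+t\,\mathbf 1\{j\in S\},
\]
where $t=0$ under $P$ and $t>0$ under $Q$. The shift set $S$ is unknown and has size $k$, with $1\le k\le d/4$. Let $\cI$ consist of all sets of size $m$, let $\cH=[0,\frac1{m+1}]^d$, and let $n_P=\infty$. The normal equations give $h_{I,P}(X)=\frac1{m+1}\sum_{j\in I}X_j$, so
\[
R_Q(h_{I,P})=\frac1{m+1}+|I\cap S|^2\,\Delta,\qquad \Delta=\frac{t^2}{(m+1)^2}.
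\]
The sets disjoint from $S$ are invariant. Their fraction is $K/M=\prod_{i=0}^{k-1}\frac{m-i}{2m-i}\ge3^{-k}$.

Every linear form $V$ in $(X,Y)$ is a constant plus a weighted sum of independent signs. It therefore satisfies $\E V^4\le3(\E V^2)^2$ and $\E e^{V^2/(4\E V^2)}\le\sqrt2$. Moreover $R_Q(h)\le2+k^2\Delta$ on $\cH$. Condition (ii) of Section~\ref{sec:assumptions} thus gives $b^2=O(1+k^2\Delta)$. With this $b$, Corollary~\ref{cor:groups} shows that
\[
n_Q\gtrsim\Bigl(k^2+\frac{d^2}{t^2}\Bigr)\Bigl(k+\log\frac1\alpha\Bigr)
\quad\Longrightarrow\quad
\PP\Bigl(R_Q(\tilde h)\le\frac1{m+1}\Bigr)\ge1-2\alpha .
\]
If $t\gtrsim d$, so that one shifted feature moves a prediction by at least a constant, this sample size does not depend on $d$. In contrast, \eqref{eq:old} applies only when $n_Q\gtrsim d\log d$. Any oracle inequality with a remainder of order $1/n_Q$, local or not, needs $n_Q\gtrsim d$ to certify a risk of order $1/d$.

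\section{Outlook}

The Gibbs tail describes, up to constants, how reliably a target sample can exploit a collection of candidate invariants. Several points remain open. We have not optimized the numerical constants, which are large. The procedure needs an upper bound on $b$, and our upper and lower bounds match when $b$ is of the order of the noise level. The lower bounds concern the target sample only, and we do not claim that the dependence on $n_P$ is optimal.

\appendix
\section{Deferred proofs}\label{app}

We write $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$ and $\ell_h=(Y-h(X))^2$.

\subsection{Exponential moments}

In this subsection the distribution has residual scale $b$, and we drop it from the notation. Let $\cC\subseteq\cH$ be compact and convex, with risk minimizer $h^*$. For $h\in\cC$,
\begin{equation}\label{eq:decomp}
\cE(h):=R(h)-R(h^*)=\|h-h^*\|^2+\Lambda(h),\qquad \Lambda(h)=2\,\E[(h^*-Y)(h-h^*)].
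\end{equation}
The function $\Lambda$ is affine, and it is nonnegative on $\cC$ by first-order optimality.

\begin{lemma}\label{lem:mgf}
\emph{(a)} Let $f,g,h\in\cH$ satisfy $R((f+g)/2)\ge R(h)$. Put $\eta=1/(576b^2)$ and
\[
W=\ell_f+\ell_g-2\ell_h-\tfrac18(f-g)^2+\tfrac18(f-h)^2,\qquad A=R(f)+R(g)-2R(h).
\]
Then $\E e^{-\eta W}\le e^{-\eta A/2}$.

\emph{(b)} For $h\in\cC$ and $\theta=1/(16b^2)$,
\[
\E e^{-\theta(\ell_h-\ell_{h^*})}\le e^{-\theta\cE(h)/2},\qquad \E e^{\theta(\ell_h-\ell_{h^*})}\le e^{3\theta\cE(h)/2}.
\]
\end{lemma}

\begin{proof}
Taylor's formula gives $e^{-x}\le1-x+\frac12x^2e^{x_-}$. Hence, for integrable $V$,
\begin{equation}\label{eq:taylor}
\log\E e^{-V}\le-\E V+\tfrac12\,\E\bigl[V^2e^{V_-}\bigr].
\end{equation}
Let $L$ be the maximum of the losses of $r$ elements of $\cH$. From $x\le e^{x-1}$ we get $Le^{L/(2b^2)}\le(2b^2/e)\,e^{L/b^2}$. Bounding the maximum of $r$ exponentials by their sum and using \eqref{eq:scale},
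\begin{equation}\label{eq:weighted}
\E\bigl[(f'-g')^2\,L\,e^{L/(2b^2)}\bigr]\le2rb^2\,\|f'-g'\|^2\qquad\text{for all }f',g'\in\cH.
\end{equation}

(a) Let $x=\|f-g\|^2$ and $y=\|f-h\|^2$. Since $R((f+g)/2)=\frac12(R(f)+R(g))-x/4$, the hypothesis says that $A/2\ge x/4$. Therefore
\[
\E W=A-\frac x8+\frac y8\ \ge\ \frac A2+\frac{x+y}8 .
\]
Let $L=\max\{\ell_f,\ell_g,\ell_h\}$. Both $|\ell_f-\ell_g|$ and $(f-g)^2$ are at most $2\sqrt L\,|f-g|$, and likewise for the pair $f,h$. Writing $\ell_f+\ell_g-2\ell_h=(\ell_g-\ell_f)+2(\ell_f-\ell_h)$, we obtain
\[
W^2\le4L\Bigl(\tfrac98|f-g|+\tfrac{17}8|f-h|\Bigr)^2\le24L\bigl((f-g)^2+(f-h)^2\bigr).
\]
Also $\ell_f+\ell_g\ge\frac12(f-g)^2$, so $W\ge-2L$ and $\eta W_-\le L/(2b^2)$. By \eqref{eq:weighted} with $r=3$, we have $\E[W^2e^{\eta W_-}]\le144b^2(x+y)$. Now \eqref{eq:taylor} gives
\[
\log\E e^{-\eta W}\le-\frac{\eta A}2-\frac{\eta(x+y)}8+72\eta^2b^2(x+y)=-\frac{\eta A}2 .
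\]

(b) Let $V=\ell_h-\ell_{h^*}$ and $L=\max\{\ell_h,\ell_{h^*}\}$. Then $|V|\le L$ and $V^2\le4L(h-h^*)^2$. By \eqref{eq:weighted} with $r=2$ and by \eqref{eq:decomp}, $\E[V^2e^{\theta|V|}]\le16b^2\cE(h)$. Apply \eqref{eq:taylor} to $\pm\theta V$, noting that $8\theta^2b^2=\theta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg}}

Index the candidates of positive prior weight by $j$. Let $g_j\propto\pi_je^{-\beta\eps_j}$ be the Gibbs probabilities. Put $\cB=\{j:\eps_j>\tau\}$ and $G=G_\beta(\tau)=\sum_{j\in\cB}g_j$.

\textbf{A random comparator.} Let $T_j=E_j/g_j$, $J=\argmin_jT_j$ and $T=T_J$. The $T_j$ are independent exponential variables with rates $g_j$ summing to one. Thus $J$ has law $g$, and $T$ is standard exponential and independent of $J$. Given $(J,T)$, the overshoots $T_j-T$ for $j\ne J$ are independent exponential variables with rates $g_j$. By the definition of $p_j$,
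\begin{equation}\label{eq:race}
\Bigl(\frac{\eps_j}2+p_j\Bigr)-\Bigl(\frac{\eps_J}2+p_J\Bigr)=\frac1{2\beta}\log\frac{T_j}T .
\end{equation}
Put $w_j=(T/T_j)^6\le1$. For $j\ne J$,
\begin{equation}\label{eq:w}
\E[w_j\mid J,T]=\int_0^\infty\Bigl(\frac T{T+z}\Bigr)^6g_je^{-g_jz}\,dz\le\frac{g_jT}5 .
\end{equation}

\textbf{The probability of one pair.} Condition on all the $E_j$, and suppose $J\notin\cB$. Fix a pair $(j,k)$ with $\cE_Q((f_j+f_k)/2)>\tau$. Since $\eps_J\le\tau$, Lemma~\ref{lem:mgf}(a) applies to $(f,g,h)=(f_j,f_k,f_J)$. Let $W_1,\dots,W_n$ be the values of its variable $W$ on $\cD_1$.

If Step~1 selects $(I_1,I_2)=(j,k)$, then comparing each minimizer with $J$ gives
\begin{align*}
\hat R_1(f_j)+p_j&\le\hat R_1(f_J)+p_J,\\
\hat R_1(f_k)+p_k-\tfrac18\|f_k-f_j\|_{\cD_1}^2&\le\hat R_1(f_J)+p_J-\tfrac18\|f_J-f_j\|_{\cD_1}^2 .
\end{align*}
The sum of these inequalities is $\frac1n\sum_iW_i+p_j+p_k-2p_J\le0$. By Markov's inequality, Lemma~\ref{lem:mgf}(a) and \eqref{eq:race}, this event has conditional probability at most
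\[
\exp\Bigl(-\eta n\Bigl[\frac{\eps_j+\eps_k-2\eps_J}2+p_j+p_k-2p_J\Bigr]\Bigr)
=\Bigl(\frac T{T_j}\cdot\frac T{T_k}\Bigr)^{\eta n/(2\beta)}\le w_jw_k,
\]
because $\eta n/(2\beta)=7000/1152\ge6$.

\textbf{Summing over pairs.} By convexity of the risk, every pair considered above has a member in $\cB$. So, on $\{J\notin\cB\}$,
\[
\PP\bigl(\cE_Q(\bar h)>\tau\mid(E_j)_j\bigr)\le2\sum_{j\in\cB}\sum_kw_jw_k .
\]
Fix $j\in\cB$, so that $j\ne J$. The terms $k=J$ and $k=j$ are each at most $w_j$. For the other $k$, the variables $w_j$ and $w_k$ are independent given $(J,T)$. By \eqref{eq:w}, the conditional mean of the right side given $(J,T)$ is at most $2G\,\frac T5\bigl(2+\frac T5\bigr)$. Since $\E T=1$ and $\E T^2=2$, its mean given $J$ is at most $\frac{24}{25}G\le G$. Finally $\PP(J\in\cB)=G$, and so
\[
\PP\bigl(\cE_Q(\bar h)>\tau\bigr)\le G+(1-G)G=1-(1-G)^2. \tag*{$\square$}
\]

\subsection{Linear regression without a minimum sample size}

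For bounded data the following rate is classical \cite{koltchinskii}. We prove it under \eqref{eq:scale} by a volume argument in the spirit of \cite{ac}.

\begin{lemma}\label{lem:erm}
In the setting of \eqref{eq:decomp}, let $\cC$ have dimension at most $k$. Let $\hat h$ minimize the empirical risk $\hat R$ of $n$ samples over $\cC$, and put $F(h)=\hat R(h)-\hat R(h^*)$. For $\delta\in(0,1)$ let $u=b^2(k+\log(1/\delta))/n$. With probability at least $1-\delta$,
\[
\cE(\hat h)\le2^{11}u\qquad\text{and}\qquad 0\le-F(\hat h)\le2^7u .
\]
\end{lemma}

\begin{proof}
We may assume that $\cC$ has dimension exactly $k\ge1$. All integrals are over $\cC$, with respect to Lebesgue measure on its affine hull. Let $a=n/(16b^2)$ and $Z(c)=\int e^{-ca\cE}$. By convexity, $\cE(h^*+(h-h^*)/4)\le\cE(h)/4$. A change of variables then gives $Z(1)\ge4^{-k}Z(1/4)$. Define
\[
U=\int e^{-aF+a\cE/4},\qquad V=\int e^{aF/2-a\cE}.
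\]
Lemma~\ref{lem:mgf}(b) gives $\E e^{-aF}\le e^{-a\cE/2}$ and, with Jensen's inequality, $\E e^{aF/2}\le e^{3a\cE/4}$. Hence $\E U$ and $\E V$ are at most $Z(1/4)$.

For $h\in\cC$ let $h'=(\hat h+h)/2$. Convexity gives $F(h')\le\frac12F(\hat h)+\frac12F(h)$. From \eqref{eq:decomp} and $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ we get $\cE(h')\ge\frac18\cE(\hat h)-\frac14\cE(h)$. Restricting the integral $U$ to the points $h'$ yields
\[
U\ge2^{-k}e^{a\Phi}\int e^{-aF/2-a\cE},\qquad \Phi:=-\frac{F(\hat h)}2+\frac{\cE(\hat h)}{32}.
\]
By Cauchy--Schwarz, $UV\ge2^{-k}e^{a\Phi}Z(1)^2\ge32^{-k}e^{a\Phi}Z(1/4)^2$. Since $\E\sqrt{UV}\le Z(1/4)$, it follows that $\E e^{a\Phi/2}\le32^{k/2}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\Phi\le\frac{k\log32+2\log(1/\delta)}a\le64u .
\]
Both summands of $\Phi$ are nonnegative, which gives the two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}

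\textbf{Effect of finite source data.} Suppose $n_P<\infty$. Apply Lemma~\ref{lem:erm} under $P$ to each $\cH_I$, with $\delta=\alpha/(4M)$. By \eqref{eq:decomp} and Assumption~\ref{as:source}, with probability at least $1-\alpha/4$ we have $\|\hat h_{I,P}-h_{I,P}\|_Q^2\le\rho$ for all $I$. The triangle inequality then gives
\begin{equation}\label{eq:sandwich}
\eps_I^{\downarrow}\le\cE_Q(\hat h_{I,P})\le\eps_I^{\uparrow}\qquad\text{for all }I\in\cI .
\end{equation}
If $n_P=\infty$, this holds trivially.

\textbf{Step 1.} Condition on a source sample satisfying \eqref{eq:sandwich}. If $\cE_Q(\hat h_{I,P})>\tau^{\uparrow}$, then $\eps_I>\tau$. Hence the Gibbs tail of the fitted dictionary at level $\tau^{\uparrow}$ is at most the ratio in Theorem~\ref{thm:main}. By Theorem~\ref{thm:agg}, the conditional probability of $\cE_Q(\bar h)>\tau^{\uparrow}$ is at most twice that ratio.

\textbf{Step 2.} Condition on $\bar h\in\cH$, which is independent of $\cD_2$. Put $F(h)=\hat R_2(h)-\hat R_2(h_Q)$ and $u=2^{-11}v$. Use Lemma~\ref{lem:erm}, and Markov's inequality with each bound of Lemma~\ref{lem:mgf}(b), all at level $\alpha/4$. With probability at least $1-3\alpha/4$,
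\[
\cE_Q(\hat h_Q)\le v,\qquad 0\le-F(\hat h_Q)\le128u,\qquad
\tfrac12\cE_Q(\bar h)-16u\le F(\bar h)\le\tfrac32\cE_Q(\bar h)+16u .
\]
If $\bar h$ is returned, then $F(\bar h)\le2v$, so $\cE_Q(\bar h)\le4v+32u\le5v$. If $\hat h_Q$ is returned, then
\[
2v<F(\bar h)-F(\hat h_Q)\le\tfrac32\cE_Q(\bar h)+144u,
\]
so $\cE_Q(\bar h)>v\ge\cE_Q(\hat h_Q)$. In both cases $\cE_Q(\tilde h)\le\min\{5v,\cE_Q(\bar h)\}$. A union bound proves the theorem.\qed

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Put $r=2\sqrt{\eps^\star\rho}+2\rho$. We have $\eps_I^{\downarrow}\ge\eps_I-2\sqrt{\eps_I\rho}$ and $\sqrt{\eps_I}\le\sqrt{\eps^\star}+\sqrt{\Delta_I}$. Also $2\sqrt{\Delta_I\rho}\le\min\{\Delta_I/2+2\rho,\ \Delta_I+\rho\}$. Therefore
\[
\eps_I^{\downarrow}\ge\eps^\star+\Delta_I/2-r,\qquad \eps_I^{\uparrow}\le\eps^\star+2\Delta_I+r .
\]
Take $\tau=\eps^\star+\Delta^\circ$. If $\eps_I>\tau$, then $\Delta_I>x:=\frac4\beta\log\frac{2N}\alpha+8r$. The ratio in Theorem~\ref{thm:main} is thus at most $e^{2\beta r-\beta x/4}N=\alpha/2$.
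\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
Here $G_\beta(\tau)\le\frac{M-K}Ke^{-\beta\Delta}\le\alpha/2$.
\end{proof}

\subsection{Lower bound proofs}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $h_I=h_{I,P}$ and $D_{IJ}=\|h_I-h_J\|^2$, with norms in $L^2(Q_X)$. For any predictor $h$ we have $\cE_{Q_I}(h)=\|h-h_I\|^2$. In model (G), $\KL(Q_I\|Q_J)=D_{IJ}/(2\sigma^2)$. In model (B), the probability of the label $2\sigma$ is $\frac12+\frac{h_I(X)}{4\sigma}\in[\frac14,\frac34]$, and bounding $\KL$ by the $\chi^2$ divergence gives $\KL(Q_I\|Q_J)\le D_{IJ}/(3\sigma^2)$. Put $\gamma=2n_Q/\sigma^2$ and $t=\tau/2$. In both models, $n_Q\KL(Q_I\|Q_J)\le\gamma D_{IJ}/2$.

\textbf{Reduction to a posterior draw.} We use the classical comparison with posterior sampling (cf.\ \cite{ch}). Draw $I\sim\pi$ and then the target sample from $Q_I$. Draw $I'$ from the posterior, independently of $(I,\hat h)$ given the sample. The pairs $(I,\hat h)$ and $(I',\hat h)$ have the same law. If $D_{II'}>t$, then one of $\|\hat h-h_I\|^2$ and $\|\hat h-h_{I'}\|^2$ exceeds $t/4$. Hence
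\begin{equation}\label{eq:posterior}
\sum_I\pi_I\,\PP_I\bigl(\cE_{Q_I}(\hat h)>\tau/8\bigr)\ge\tfrac12\,\PP(D_{II'}>t).
\end{equation}

\textbf{Posterior mass of distant candidates.} Fix $I$ with $\pi_I>0$, and let $L_J$ be the likelihood ratio of the sample under $Q_J$ against $Q_I$. Define
\[
U=\sum_{J:D_{IJ}\le t}\pi_JL_J,\quad V=\sum_{J:D_{IJ}>t}\pi_JL_J,\quad
a=\sum_{J:D_{IJ}\le t}\pi_J,\quad S=\sum_{J:D_{IJ}>t}\pi_Je^{-\gamma D_{IJ}} .
\]
Then $\PP(D_{II'}>t\mid I)=\E_I[V/(U+V)]$. We claim that
\begin{equation}\label{eq:claim}
\E_I\,\frac V{U+V}\ \ge\ \frac1{36}\cdot\frac S{a+S}.
\end{equation}
We may assume $S>0$. For $D_{IJ}>t$ put $w_J=\pi_Je^{-\gamma D_{IJ}}/S$. These weights sum to one, so Jensen's inequality gives
\[
\log(V/S)\ge\sum_Jw_J\bigl(\gamma D_{IJ}-(\log L_J)_-\bigr).
\]
Since $(\log x)_+\le x/e$ and $\E_IL_J=1$,
\[
\E_I(\log L_J)_-=n_Q\KL(Q_I\|Q_J)+\E_I(\log L_J)_+\le\gamma D_{IJ}/2+1/e .
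\]
By Markov's inequality, $\sum_Jw_J(\log L_J)_-\le\gamma\sum_Jw_JD_{IJ}+2/e$ with probability at least $1/2$. On this event $V\ge e^{-2/e}S\ge\frac49S$. Also $\E_IU=a$, so $U\le4a$ with probability at least $3/4$. Both events hold with probability at least $1/4$, and then $V/(U+V)\ge S/(9a+S)$. This proves \eqref{eq:claim}.

\textbf{Comparison with the Gibbs tail.} We have
\[
\sum_{J:D_{IJ}>2t}\pi_Je^{-2\gamma D_{IJ}}\le e^{-2\gamma t}S,\qquad
\sum_{J:D_{IJ}\le2t}\pi_Je^{-2\gamma D_{IJ}}\ge e^{-2\gamma t}a .
\]
Thus $G^I_{2\gamma}(\tau)\le S/(a+S)$. Combining this with \eqref{eq:posterior} and \eqref{eq:claim} proves (a).

\textbf{Part (b).} Norms are now taken under the law of $(X,X')$, and we first record the candidate risks. Replace $X'$ by $\zeta X'$, where $\zeta$ is an independent uniform sign; that is, the basis vectors in the statement are taken with a random sign. The block is then centered and orthogonal to every function of $X$, so candidate $J$ has excess risk $\eps+D_{IJ}$.

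Call a coordinate of $X'$ \emph{seen} if it is nonzero at some sample point, and split $\omega=\omega_{\rm seen}+\omega_{\rm unseen}$ accordingly. Put $\check h(x,x')=\hat h(x,x')-\sqrt\eps\,\langle\omega_{\rm seen},x'\rangle$. A learner in the original experiment can simulate $\check h$ by drawing $\omega$ and the extra features itself. The proof of (a) used only the triangle inequality for the output. It therefore shows that $\|\check h-h_I\|^2>\tau/8$ with probability at least the right side of (a). If $\hat h$ is not square integrable its excess risk is infinite, and otherwise it equals
\[
\|\check h-h_I\|^2+\eps\,\frac{\#\{\text{unseen coordinates}\}}{d'}-2\sqrt\eps\;\E_{X,X'}\bigl[(\check h-h_I)\,\langle\omega_{\rm unseen},X'\rangle\bigr].
\]
At most $n_Q$ coordinates are seen. Given $I$, the sample, $\omega_{\rm seen}$ and $\hat h$, the unseen signs are independent and uniform. The last term is thus symmetric, and it is nonnegative with conditional probability at least $1/2$. This proves (b).
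\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Every $Q_I$ has residual scale $3\sigma$. The upper bound follows from Theorem~\ref{thm:agg}, with Step~1 run on all $n_Q$ points and with a minimizing prior.

For the lower bound, the vector $\phi(\pi)=(G^I_{4n_Q/\sigma^2}(8\tau))_I$ is continuous on the simplex. Consider the map sending $\pi$ to the Euclidean projection of $\pi+\phi(\pi)$ onto the simplex. By Brouwer's theorem it has a fixed point $\pi$. There $\langle\phi(\pi),\pi'-\pi\rangle\le0$ for every prior $\pi'$. Hence $\sum_I\pi_I\phi_I(\pi)=\max_I\phi_I(\pi)\ge\Gamma_{4n_Q/\sigma^2}(8\tau)$. Apply Theorem~\ref{thm:lower}(a) with this prior.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:necessary}]
Let $d=m+K$, and let the features be independent uniform signs in both domains. Let $\cH$ be the Euclidean ball of radius $\sigma$. Under $P$ set $Y=\sqrt{\Delta/2}\,\sum_{i\le m}X_i$. Let $\cI$ consist of the sets $\{i,m+j\}$ with $i\in[m]$ and $j\in[K]$. The source model for $\{i,m+j\}$ is $\sqrt{\Delta/2}\,X_i$.

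Take the targets $Q_I$ of model (B). They have residual scale $O(\sigma)$ by condition (ii) of Section~\ref{sec:assumptions}, and the candidates have the stated excess risks. For uniform $\pi$ and every $I$,
\[
G^I_{4n_Q/\sigma^2}(\Delta/2)=\frac z{1+z},\qquad z=\frac{M-K}K\,e^{-4n_Q\Delta/\sigma^2}.
\]
Theorem~\ref{thm:lower}(a) forces $z/(1+z)\le72\alpha\le1/2$. Hence $z\le144\alpha$, which is the claim.
\end{proof}

\end{document}
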